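# Lifting Robust Cover Inequalities by a Single Recursion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a (0, 1) knapsack constraint in which at most Γ weights deviate at once and each item fits on its own. K. Park proved that the inequality of a minimal cover can be lifted to a facet in polynomial time, with the remaining variables lifted from zero in any order. His proof splits the feasible set into ordinary knapsack sets. This note gives a short, self-contained proof that needs no splitting: one known type of knapsack recursion computes each coefficient directly.

Keywords: Robust knapsack problem, Cover inequality, Sequential lifting, Dynamic programming

## 1. Introduction

In the model of Bertsimas and Sim [1, 2], the robust knapsack problem has the feasible set

$$S=\Big\{x\in\{0,1\}^n \;\Big|\; \sum_{j\in N}a_jx_j+\max_{T\subseteq N,\,|T|=\Gamma}\sum_{j\in T}d_jx_j\le b\Big\},\tag{1}$$

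where $N=\{1,\dots,n\}$. The nominal weights $a_j$ and the deviations $d_j$ are nonnegative integers, and the budget $\Gamma$ is an integer with $1\le\Gamma\le n$. As in [9], we assume throughout that $a_j+d_j\le b$ for all $j$. Then $S$ contains the origin and the unit vectors, so $\mathrm{conv}(S)$ is full-dimensional.

Cover inequalities for $S$ were studied by Klopfenstein and Nace [5] and by K. Park [9]. Park showed that sequential lifting from zero turns the inequality of a minimal cover into a facet of $\mathrm{conv}(S)$ in polynomial time. His proof writes $S$ as a union of $n-\Gamma+1$ ordinary knapsack sets, in the manner of [1]. It solves a lifting problem on each set by an algorithm quoted from [7], and merges the answers by a lemma on disjunctive inequalities. Joung and S. Park [3] later also gave a polynomial lifting algorithm. We have seen only the abstract of [3], so our step-by-step comparison is with [9].

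In this note we prove Park's theorem without the union, the merging lemma or any quoted result. The recursion that would solve one of the ordinary lifting problems already solves the robust one, provided that it runs through the items in order of deviation and counts the unused budget.

The ingredients are not new. Dynamic programs for the robust knapsack problem appear in Klopfenstein and Nace [4] and in Monaci, Pferschy and Serafini [6], and we take the idea of sorting and counting from [6]. Indexing a lifting table by the value of the left-hand side follows Zemel [10], and the facet argument is the classical one of Padberg [8]. Our contribution is the short proof obtained by combining them.

## 2. Cover Inequalities and Their Lifting by a Single Recursion

Number the items so that $d_1\ge\dots\ge d_n$. For $K\subseteq N$, let $\chi(K)$ be its characteristic vector, and write $v(K)=\sum_{j\in K}v_j$ for any vector $v$. Let $y^+=\max(y,0)$. Call $K$ *feasible* if $\chi(K)\in S$. By (1), subsets of feasible sets are feasible.

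For an integer $g\ge0$, let $w_g(K)$ be $a(K)$ plus the deviations of the first $\min(g,|K|)$ items of $K$. These are the largest deviations in $K$, so $K$ is feasible exactly when $w_\Gamma(K)\le b$. If $j$ precedes every item of $K$, the definition gives

$$w_g(K\cup\{j\})=a_j+\min(g,1)\,d_j+w_{(g-1)^+}(K).\tag{2}$$

This identity lets us solve the lifting problem.

**Proposition 1:** *Let $p\in\mathbb Z_+^n$, and let $r\ge1$ be an integer such that $p(K)\le r$ for every feasible $K$. Then, for any $k\in N$, the number*

$$M(p,k)=\max\{p(K)\mid K\text{ feasible},\ k\in K\}$$

*can be computed in $O(n\Gamma r)$ operations on integers of polynomial size.*

**Proof.** The maximum exists because $\{k\}$ is feasible. For integers $1\le j\le n+1$, $0\le g\le\Gamma$ and $z\le r$, let $F_j(g,z)$ be the least value of $w_g(K)$ over the sets $K\subseteq\{j,\dots,n\}$ that have $p(K)=z$ and contain $k$ if $k\ge j$. The value is $\infty$ if there is no such set, in particular if $z<0$. Then $M(p,k)$ is the largest $z\le r$ with $F_1(\Gamma,z)\le b$.

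The value $F_{n+1}(g,z)$ is $0$ for $z=0$ and $\infty$ otherwise. For $j\le n$, a set either omits $j$ or has $j$ as its first item, so (2) gives

$$F_j(g,z)=\min\Big\{F_{j+1}(g,z),\ \ a_j+\min(g,1)\,d_j+F_{j+1}\big((g-1)^+,\,z-p_j\big)\Big\},\tag{3}$$

where the first term is dropped when $j=k$. Thus we fill $n(\Gamma+1)(r+1)$ entries with a constant number of operations each. No finite entry exceeds $a(N)+d(N)$. ■

We now apply this to covers.

**Definition 1:** *A cover is a set $C\subseteq N$ that is not feasible. It is minimal if all its proper subsets are feasible. Its cover inequality is $\sum_{j\in C}x_j\le|C|-1$.*

Fix a minimal cover $C$ and put $r=|C|-1$. Singletons are feasible, so $r\ge1$.

**Lifting Procedure**

Start with $p=\chi(C)$. Take the items $k\in N\setminus C$ in any prescribed order, and for each one raise $p_k$ from $0$ to

$$r-M(p,k),\tag{4}$$

where $M(p,k)$ is evaluated at the current vector $p$.

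The items that come after $k$ in the lifting order still have coefficient $0$ at step $k$. Deleting them from a feasible set keeps it feasible and does not change its value. Hence $M(p,k)$ is attained by a set $K_k$ that consists of $k$, items of $C$ and items lifted before $k$. In particular, (4) is the usual sequential lifting coefficient, for which the later variables are fixed at zero.

**Proposition 2 (Park's theorem):** *For every minimal cover $C$ and every order of $N\setminus C$, the procedure can be carried out in $O(n^2\Gamma|C|)$ operations on integers of polynomial size. The resulting inequality $\sum_{j\in N}p_jx_j\le|C|-1$ defines a facet of $\mathrm{conv}(S)$.*

**Proof.** We claim that $p\in\mathbb Z_+^n$ and $p(K)\le r$ for all feasible $K$ throughout the procedure. This holds at the start, since no feasible set contains $C$. If it holds before step $k$, then $M=M(p,k)\le r$, so (4) is a nonnegative integer. The step adds $r-M$ to the value of each feasible set containing $k$, which was at most $M$, and leaves the other values unchanged. This proves the claim. The final inequality is therefore valid, and Proposition 1 applies at every step, which gives the time bound.

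The sets $C\setminus\{i\}$ for $i\in C$ and the sets $K_k$ for $k\notin C$ are $n$ feasible sets of final value $r$. Indeed, $K_k$ has value $r$ after step $k$, and it contains no item that is lifted later.

Suppose that $q\in\mathbb R^n$ is orthogonal to their characteristic vectors. From $q(C\setminus\{i\})=0$ we see that $q$ is constant on $C$, and the constant is $0$ because $r\ge1$. The equations $q(K_k)=0$, taken in the lifting order, then give $q_k=0$ for every $k\notin C$. So the $n$ vectors are linearly independent. Since $p\ne0$ and $\mathrm{conv}(S)$ is full-dimensional, the inequality defines a facet. ■

## 3. Concluding Remarks

The proof above is complete, and nothing in this section is needed for it.

**Agreement with Park's formula.** The coefficients (4) are exactly those of formulas (8) and (9) in [9], so Proposition 2 also proves the statement as it is worded there. Put $d_{n+1}=0$. Those formulas take the largest of the optimal values of the lifting problem over the sets

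$$S_l=\Big\{\chi(K)\;\Big|\;a(K)+\Gamma d_l+\sum_{j\in K}(d_j-d_l)^+\le b\Big\},\qquad l\in\{\Gamma,\dots,n-1,n+1\},$$

and subtract it from $r$. An infeasible problem has value $-\infty$. It therefore suffices to check Park's identity $S=\bigcup_l S_l$.

The left-hand side of the constraint of $S_l$ is at least $w_\Gamma(K)$, because $w_\Gamma(K)$ counts at most $\Gamma$ deviations and each satisfies $d_j\le d_l+(d_j-d_l)^+$. If $|K|\le\Gamma$, it equals $w_\Gamma(K)$ for $l=n+1$. If $|K|>\Gamma$, it equals $w_\Gamma(K)$ when $l$ is the $\Gamma$-th item of $K$, and then $\Gamma\le l\le n-1$. The identity follows.

**Running time.** Each coefficient costs one table of size $O(n\Gamma|C|)$, in place of $n-\Gamma+1$ tables of size $O(n|C|)$ for the ordinary knapsack problems of [9]. Those ordinary tables can be updated from one step to the next as in [10], whereas ours is rebuilt. The gain is in the length of the proof, and we do not claim a faster algorithm.
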